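# EXACT SOLUTION OF INTEGER CONVEX TENSION PROBLEMS BY DUAL DESCENT IN ALMOST LINEARLY MANY ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

An integer monotropic programming problem has the form

$$\text{(P)}\qquad \text{minimize } F(x)=\sum_{j=1}^m f_j(x_j)\quad\text{subject to } x\in\mathcal C\cap Z^m,\ \ x_j\in C_j .$$

Here $\mathcal C$ is the null space of a totally unimodular matrix, and each $C_j$ is an interval with integer endpoints and length at most $U$, where $U\ge2$. Each $f_j$ is a real-valued convex function, known only through a routine that evaluates it at integers. We interpolate $f_j$ linearly, so that dropping integrality does not change the minimum. A feasible solution is assumed to be given, and $\mathcal D$ denotes the orthogonal complement of $\mathcal C$.

In the *tension problem*, $j$ runs over the arcs of a connected directed graph with $n$ nodes, $\mathcal C$ consists of the differences of node potentials, and $\mathcal D$ consists of the circulations [2]. Minimum cuts and isotonic regression are examples.

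Rockafellar [1] showed that fortified descent on the dual of a monotropic problem needs no line search, and that it can be run from the level sets of the functions $f_j(x_j)-v_jx_j$. His iteration bound depends on the size of the costs and on a tolerance for the objective value. The question taken up here is how fast dual descent can find an exact optimum when the bound may not depend on the costs at all.

The known bounds of that kind are roughly quadratic. The scaling method of Hochbaum and Shanthikumar [3] uses $O(m^2\log U)$ evaluations. For the tension problem, Ahuja, Hochbaum and Orlin [4] need $O(nm\log(n^2/m)\log(nU))$ operations. Even for a minimum cut with real capacities, the best general bound known to us is $O(nm)$, up to logarithmic factors [5]; see [6] for structured networks.

The almost linear algorithms of [7], [8] depend on the size of the data, and their convex version [7, Theorem 10.13] requires self-concordant barriers and approximates the optimal value. For linear costs see also [9]. The nearly linear oracle bound in [10] likewise depends on a tolerance for the value.

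We count evaluations, additions, subtractions, multiplications, divisions and comparisons of real numbers, together with operations on words of $O(\log m)$ bits. Only polynomially bounded numbers are rounded. No claim is made about the bit length of intermediate numbers.

**THEOREM 1**

*Given a feasible solution, the tension problem* (P) *can be solved exactly by a deterministic algorithm in $m^{1+o(1)}\log U$ such operations. The bound is independent of the functions $f_j$.*

Along the way we prove that $O(m\log^2m\log U)$ evaluations suffice for every problem (P), including convex cost flows (Theorem 2).

The method attaches a probability density to each variable and measures progress by the log-likelihood of an optimal solution. After scaling, this quantity has range $O(m\log m)$, however many orders of magnitude the costs span. The main difficulty is to tighten the tolerance without touching all $m$ variables each time.

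Several ingredients are borrowed. The smoothing is that of the entropic barrier [11]. Descent along cycles of minimum ratio with lazy updates comes from [7], and the cycles are supplied by a data structure quoted from [12]. The fixing of variables goes back to Tardos [13], and a single potential is carried across reductions of dimension in [14].

## Smoothed Dual Descent

We first shorten the intervals, following [3]. Suppose $x$ is optimal among the feasible points of the grid $x+\alpha Z^m$. Let $x'$ be an optimal solution on a finer grid that is nearest to $x$ in the 1-norm. Write $x'-x$ as a conformal sum of at most $m$ terms $\lambda z$, with $\lambda>0$ and $z\in\mathcal C\cap\{0,\pm1\}^m$. If some $\lambda\ge\alpha$, convexity gives

$$F(x+\alpha z)+F(x'-\alpha z)\le F(x)+F(x'),$$

so $x'-\alpha z$ is optimal and nearer to $x$. Therefore

$$\|x'-x\|_\infty\le m\alpha. \tag{1}$$

Repeated halving of $\alpha$ thus reduces (P) to $O(\log U)$ problems with $C_j\subset[-2m,2m]$.

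From now on we assume only that $C_j\subset[-m^3/2,m^3/2]$ and that $m$ is large, adding dummy variables if necessary. We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$. There are parameters $\kappa\ge1$ and $\eta>0$, with $\kappa\eta$ below a sufficiently small absolute constant, and we put $\omega=\eta^3$.

For the analysis, fix an integer optimal solution $x^*$. By linear programming duality there is a $v^*\in\mathcal D$ such that

$$\varphi_j(s)=f_j(s)-f_j(x_j^*)-v_j^*(s-x_j^*)\ge0\qquad\text{for } s\in C_j .$$

The algorithm maintains a number $t\ge0$, a vector $w$, and a set $J$ of *live* indices. Initially $t=0$, $w=0$, and $J$ contains those $j$ for which $C_j$ is not a single point. A live index has the density

$$p_j(s)\propto\exp\big(w_js-tf_j(s)\big)\quad\text{on } C_j ,$$

with mean $\bar x_j$ and standard deviation $\sigma_j$. Expectations $E$ refer to this density. One may regard $w/t$ as a dual solution and $1/t$ as the tolerance $\varepsilon$ of [1].

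Every log-concave density on the line satisfies the following, for an absolute constant $A$ [15, §5]:

$$p(s)\le\frac1\sigma\min\{1,\;Ae^{-|s-\bar x|/(A\sigma)}\},\qquad \Pr\{\pm(s-\bar x)\ge\sigma/A\}\ge1/A. \tag{2}$$

To *inspect* $j$ means to compute the following data, which are then kept until the next inspection:

- numbers $\xi_j$ and $\ell_j$ with $|\xi_j-\bar x_j|\le\omega\sigma_j$ and $0.9\sigma_j\le\ell_j\le1.1\sigma_j$;
- points $\mu_j^-<\mu_j^+$ cutting off left and right tails, each of probability between $\omega$ and $3\omega$;
- a slope $c_j\in\partial f_j(\xi_j)$, which defines $\psi_j(s)=f_j(s)-f_j(\xi_j)-c_j(s-\xi_j)\ge0$;
- the *deadline* $t+\omega/\max\{\psi_j(\mu_j^-),\psi_j(\mu_j^+)\}$, which may be infinite.

An inspection takes $O(\log m)+\omega^{-O(1)}$ evaluations and $\omega^{-O(1)}\log m$ operations. Indeed, bisection and linear interpolation locate the interval on which $w_js-tf_j(s)$ is within $1/\omega$ of its maximum. This is the level set of [1, (30)]. By (2), its length is $O(\sigma_j/\omega)$, and its complement contributes negligibly to the probability and to the first two moments. A Riemann sum with $\omega^{-O(1)}$ points gives the data, with the exponentials approximated by Taylor polynomials.

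All live indices are inspected at the start. If an inspection gives $\ell_j<m^{-3}$, we *fix* $j$: we remove it from $J$ and round $\xi_j$ to the nearest integer. The fixing is *correct* if this integer is $x_j^*$. If $C_j$ is a single point, $\xi_j$ is that point.

Thus $m^{-3}\le\ell_j\le m^3$ on $J$. Let $\mathcal D_J$ be the projection of $\mathcal D$ on the live coordinates, and put

$$\|z\|=\sum_{j\in J}\ell_j|z_j| .$$

The *displacement* of $j$ is $\ell_j$ times the total variation of $w_j-c_jt$ since the last inspection of $j$. Our algorithms will obey the rule:

$$\text{no live index passes its deadline or has displacement above } 10\omega. \tag{3}$$

**LEMMA 1**

*Under* (3), *every live index satisfies*

$$|\bar x_j-\xi_j|\le\eta\ell_j/2,\qquad \ell_j/2\le\sigma_j\le2\ell_j,\qquad \ell_j|c_j-v_j^*|\lesssim E\varphi_j. \tag{4}$$

*If $j$ reaches its deadline, then $\int E\varphi_j\,dt\gtrsim\omega^2$ over the period since its last inspection.*

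**Proof:**

Omit $j$, and let primes refer to the last inspection. Then $p\propto qp'$, where

$$q(s)=e^{-(t-t')\psi(s)}e^{a(s-\bar x')},\qquad \ell|a|\le10\omega .$$

The first factor is at most 1, and it is at least $1-\omega$ on $[\mu^-,\mu^+]$. By (2), the second factor differs from 1 by $O(\omega)$ in $L^2(p')$. Hence $E'(q-1)^2\lesssim\omega$. By Cauchy–Schwarz and (2), the mean and the standard deviation change by $O(\sqrt\omega\,\sigma')$. This proves the first two assertions.

Convexity gives $\varphi(s)\ge\max\{0,(c-v^*)(s-\xi)\}$. The third assertion therefore follows from the second part of (2).

Now suppose the deadline is reached, and that the maximum defining it occurs at $\mu^+$; the other case is symmetric. By Chebyshev's inequality, the set

$$I=\{s\ge\mu^+:\ |s-\bar x'|\le\sigma'\sqrt{2/\omega}\}$$

has $p'$-probability at least $\omega/2$. On $I$ we have $\psi\ge\psi(\mu^+)$, and $p\gtrsim p'e^{-(t-t')\psi}$ throughout the period. Integrating first in $t$, we obtain

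$$\int E\psi\,dt\gtrsim\int_I p'(s)(1-e^{-\omega})\,ds\gtrsim\omega^2 .$$

Finally, $\psi(s)\le\varphi(s)+|c-v^*||s-\xi|$, so $E\psi\lesssim E\varphi$ by (4). ∎

Define

$$\gamma=\sum_{j\in J}E\varphi_j,\qquad \Delta=\|c-v^*\|,\qquad H=\sum_{j\in J}h_j,\quad h_j=\log\frac{4m^3}{p_j(x_j^*)} .$$

By (2) and (4), $\Delta\lesssim\gamma$ and $h_j\ge0$. The initial value $H_0$ is $O(m\log m)$.

Call the state *settled* if

$$|\xi\cdot z|\le2\kappa\eta\|z\|\qquad\text{for all } z\in\mathcal D. \tag{5}$$

This property can change only at an inspection. There are two kinds of step.

- A *descent step* uses a $z\in\mathcal D$ and a number $\nu\ge\|z\|$, called its *mass*, with $\xi\cdot z\le-\eta\nu$. It moves $w$ along the segment to $w+z$.
- A *cooling step* is allowed only in a settled state. It uses a $v\in\mathcal D_J$ and a number $M\ge\|c-v\|$. It increases $t$ while $dw=v\,dt$.

Let $Z$ be the total mass of the descent steps so far, and set

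$$W=\int M\,dt,\qquad \Gamma=\int\gamma\,dt,\qquad Q=H_0-H+3\kappa\eta W .$$

**LEMMA 2**

*Assume* (3), *and assume that all fixings so far are correct.*

(a) *Over any part of the run, $Q$ increases by at least as much as $(\Gamma+\eta Z)/2$.*

(b) *A fixing made when $H\le m^2$ is correct.*

(c) *Suppose the state is settled, $c\in\mathcal D_J$, and all live deadlines are infinite. Then the system*

$$x\in\mathcal C,\qquad x_j=\xi_j\ \ (j\notin J),\qquad x_j\in C_j,\ \psi_j(x_j)=0\ \ (j\in J) \tag{6}$$

*has an integer solution, and every such solution is optimal.*

**Proof:**

For $z\in\mathcal D$ we have $x^*\cdot z=0$, so $\xi\cdot z=\sum_J(\xi_j-x_j^*)z_j$. Also $\partial h_j/\partial w_j=\bar x_j-x_j^*$. By (4), a descent step therefore lowers $H$ by at least $\eta\nu/2$. In a settled state, (4) and (5) give

$$\Big|\sum_{j\in J}(\bar x_j-x_j^*)z_j\Big|\le3\kappa\eta\|z\|\qquad\text{for } z\in\mathcal D_J. \tag{7}$$

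Since $\partial h_j/\partial t=f_j(x_j^*)-Ef_j$, a cooling step has

$$\frac{dH}{dt}=-\gamma+\sum_{j\in J}(\bar x_j-x_j^*)(v_j-v_j^*)\le-\gamma+3\kappa\eta(M+\Delta)\le-\frac\gamma2+3\kappa\eta M .$$

Fixing cannot increase $H$. This proves (a).

When $j$ is fixed, $m^{-3}/2\le\sigma_j\le2m^{-3}$. Then (2) gives $|x_j^*-\bar x_j|\lesssim\sigma_j(h_j+1)\lesssim1/m$, which proves (b).

For (c), condition (5) and separation yield an $x\in\mathcal C$ with $x_j=\xi_j$ off $J$ and $|x_j-\xi_j|\le2\kappa\eta\ell_j$ on $J$. By (2), $x_j$ lies in $[\mu_j^-,\mu_j^+]$, where $\psi_j$ vanishes. The zero set of $\psi_j$ is an interval with integer endpoints, so (6) also has an integer solution. Any solution satisfies

$$F(x^*)-F(x)\ge\sum_{j\in J}c_j(x_j^*-x_j)=0. \qquad∎$$

The obvious cooling direction is $v=w/t$, which leaves the dual solution unchanged. It can cause displacement of order $m$ at every doubling of $t$. Choosing $v$ close to the slopes $c$ avoids this.

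**THEOREM 2**

*For every totally unimodular system, given a feasible solution,* (P) *can be solved exactly with $O(m\log^2m\log U)$ evaluations and $O(m\log m\log U)$ linear programs in $O(m)$ variables.*

**Proof:**

Take $\kappa=1$ and let $\eta$ be a small constant. Inspect an index whenever its displacement is at least $\omega$ or its deadline arrives.

If a descent step exists, take one of mass $\omega$. Otherwise the state is settled. In that case choose $v\in\mathcal D_J$ to minimize $M=\|c-v\|$, and cool until an inspection is required. If none ever will be, Lemma 2(c) applies. Rule (3) holds throughout.

Since $M\le\Delta$, we have $W\lesssim\Gamma$. By Lemma 2(a), $H$, $\Gamma$, $Z$ and $W$ all remain $O(m\log m)$. In particular, there is no first incorrect fixing.

The total displacement is at most $W+Z$, and by Lemma 1 only $O(\Gamma/\omega^2)$ deadlines are reached. Thus each of the $O(\log U)$ scaled problems needs $O(m\log m)$ inspections and steps. ∎

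## A Bound on the Remaining Gap

A fast algorithm cannot recompute $v$ at each step. It must reuse work done at earlier moments, when $\gamma$ may have been much larger. The next lemma shows that a large value of $\gamma$, even a momentary one, is paid for by progress already made.

**LEMMA 3**

*Under the assumptions of Lemma 2, consider a settled state and any earlier state. Let $\tau$, $\delta Q$ and $\delta W$ be the increments of $t$, $Q$ and $W$ between them. Then the later state satisfies*

$$\tau\gamma\lesssim\kappa(\delta Q+\eta\,\delta W). \tag{8}$$

**Proof:**

Let primes refer to the earlier state, let $J$ be the present live set, and put $u=w-w'-\tau v^*\in\mathcal D_J$. Then

$$p_j'(s)\propto p_j(s)\exp\big(\tau\varphi_j(s)-u_js\big).$$

Evaluating at $x_j^*$ gives

$$h_j'-h_j=A_j-u_j(\bar x_j-x_j^*),\qquad A_j=\log E\exp\big(\tau\varphi_j(s)-u_j(s-\bar x_j)\big).$$

Indices fixed in the meantime had $h_j'\ge0$. Summing over $J$ and using (7), we get

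$$\sum_{j\in J}A_j\le H'-H+3\kappa\eta\|u\|\le\delta Q+3\kappa\eta\|u\|. \tag{9}$$

Jensen's inequality gives $A_j\ge\tau E\varphi_j\ge0$. Since $\varphi_j\ge0$, the second part of (2) also gives

$$\sigma_j|u_j|\lesssim A_j+1. \tag{10}$$

Summing (10) would introduce a term of order $m$, which is too large. To remove it, regard $u$ as varying between the two states, and set

$$\rho_j=\int\sigma_j\,|du_j|+\int E\varphi_j\,dt .$$

The derivative of $\sigma_j^2$ with respect to $u_j$ is the third central moment, which is $O(\sigma_j^3)$. Its derivative with respect to $t$, at constant $u_j$, is

$$-\operatorname{Cov}\big(\varphi_j,(s-\bar x_j)^2\big)\le\sigma_j^2E\varphi_j .$$

So the final value of $\sigma_j$ is at most $e^{O(\rho_j)}$ times any intermediate value. If $\rho_j\le1$, it follows that $\sigma_j|u_j|\lesssim\rho_j$. If $\rho_j>1$, we use (10). In both cases $\sigma_j|u_j|\lesssim A_j+\rho_j$.

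Because $\|v-v^*\|\le M+\Delta$ during cooling, we have $\sum\rho_j\lesssim\delta W+\delta Z+\delta\Gamma$. By Lemma 2(a), this is $O(\delta W+\delta Q/\eta)$. Substitution in (9) gives

$$\sum A_j\le O(\kappa\eta)\sum A_j+O(\kappa)(\delta Q+\eta\,\delta W).$$

The first term on the right can be absorbed on the left, and $\sum A_j\ge\tau\gamma$. ∎

## Rerouting a Sparse Vector

We now specialize to the tension problem. Choose a root and join it to every other node by a *ground arc* with zero cost and interval $[-2m^2,2m^2]$. After scaling these arcs impose no restriction, and they at most double $m$. The space $\mathcal D_J$ consists of the circulations of the graph with its fixed arcs contracted.

The following is the dynamic minimum-ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg.

**THEOREM 3** [12]

*There is a deterministic data structure with the following properties, for some $\kappa=m^{o(1)}$. It accepts a graph with $O(m)$ arcs, having lengths $\ell_j>0$ and gradients $g_j$ of $O(\log m)$ bits, under polynomially many insertions and deletions. It maintains an explicit forest whose edges are copies of arcs, with at most $\kappa$ copies of each arc. After every update it offers a closed walk, made of at most $\kappa$ forest paths and arcs, whose ratio of gradient to length is at most*

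$$\frac1\kappa\ \min\Big\{\frac{g\cdot z}{\sum_j\ell_j|z_j|}:\ z\ne0\text{ a circulation}\Big\}.$$

*Initialization takes $\kappa m$ operations, and an update takes $\kappa$ amortized operations.*

We call this structure the *routine*. Real lengths between $m^{-O(1)}$ and $m^{O(1)}$ are admissible too, since rounding them up only doubles $\kappa$. The *mass* of $a$ times a walk is $|a|$ times its length.

Fixed arcs are given length $m^{-11}$. Any $z\in\mathcal D_J$ extends, along spanning trees of the contracted components, to a circulation whose new entries are at most $\|z\|_1\le m^3\|z\|$ in absolute value. Thus

$$\text{the extension of } z\in\mathcal D_J \text{ adds length at most } m^{-7}\|z\|. \tag{11}$$

As in [7], [12], dynamic trees [16] let us attach a *ledger* to the routine. A ledger stores a vector. We may read any coordinate, add a multiple of the current walk, or add to a single coordinate.

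A ledger may also keep a *tally* for each arc, to which each addition contributes the part of its mass lying on that arc. Given a threshold $\theta$, an arc is *reported*, and its tally reset, only when the tally is at least $\theta$. After each addition, all unreported tallies are below $2\theta$. To achieve this, let each forest edge pass its tally to its arc when the tally exceeds $\theta/\kappa$ or the edge is removed. An addition of mass $\nu$ then costs $m^{o(1)}(1+\nu/\theta)$ amortized operations.

A *packet* is a vector given as an explicit sparse vector plus a combination of walks offered during a run of updates. Its mass is the sum of the masses of these parts, and so bounds its norm. Since the routine is deterministic, a second copy fed the same updates later offers the same walks. With a constant number of such copies, we can add a packet to ledgers a constant number of times, with multipliers chosen afterwards.

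**LEMMA 4**

*There is a $K=m^{o(1)}$ with the following property. Suppose a routine holds the current lengths and zero gradients, and $d$ is supported on $k$ live arcs. In $km^{o(1)}$ amortized operations one can produce a packet $y$ with $d-y\in\mathcal D$ and*

$$\operatorname{mass}(y)\le K\Big(\min_{z\in\mathcal D_J}\|d-z\|+m^{-7}\|d\|\Big). \tag{12}$$

**Proof:**

We reduce a residual in rounds, in the spirit of Sherman's composition of solvers [17]. Each round shrinks the residual by a factor much larger than the factor it loses in mass.

Assume $d\ne0$, and try $R=2^im^{-7}\|d\|$ for $i=0,1,\dots$ in turn. Abandon a trial if it violates either bound in (13) below. We show that this cannot happen if there is a $y^*\in d+\mathcal D$ of total length at most $R$. By (11), a trial therefore succeeds after $O(\log m)$ attempts, with $R$ at most four times the expression in parentheses in (12).

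Insert an auxiliary arc parallel to each arc in the support of $d$. Maintain flows $r$ on the auxiliary arcs and $y$ on the original arcs that together have the divergence of $d$. Initially $r=d$ and $y=0$. Also maintain a bound $B\ge R+\operatorname{mass}(y)$, initially $B=R$. For one round, put

$$T=\big\lceil6\kappa\, e^{\sqrt{\log m\,\log7\kappa}}\big\rceil,\qquad \lambda=\frac B{\|r\|_1},\qquad \theta=\frac{\|r\|_2^2}{TB} .$$

Give the auxiliary arcs length $\lambda$, and start with a flow $q=0$ on them. Then do the following $T$ times.

> Add $r/T$ to $q$, and set the auxiliary gradients $g$ equal to $q$. While the routine offers a walk of ratio at most $-\theta$, add it to $(q,y)$ with mass $\theta\lambda^2/8$. Reset $g_j$ to $q_j$ whenever an auxiliary arc $j$ is reported by a ledger with threshold $\theta\lambda^2/8$.

We always have $\|g-q\|_\infty\le\theta\lambda/2$, with room to round $g/\|r\|_1$ to $O(\log m)$ bits. Each walk therefore lowers $\frac12\|q\|_2^2$ by at least $\theta/2$ times its mass.

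Let $y'$ be the value of $y$ at the start of the round. Then $(-r,\,y^*-y')$ is a circulation of length at most $2B$. When the inner loop stops, it follows that $g\cdot r\le2\kappa\theta B$, and hence $q\cdot r\le(2\kappa+\frac12)\theta B$. Each addition of $r/T$ thus raises $\frac12\|q\|_2^2$ by at most

$$\frac{q\cdot r}T+\frac{\|r\|_2^2}{2T^2}\le\frac{3\kappa\theta B}T .$$

Consequently, throughout the round,

$$\text{mass added}\le6\kappa B,\qquad \|q\|_2^2\le6\kappa\theta B=\frac{6\kappa}T\|r\|_2^2. \tag{13}$$

The number of walks and reports is $O(\kappa B/(\theta\lambda^2))$. This is $O(\kappa Tk)$, because $\|r\|_1^2\le k\|r\|_2^2$.

At the end of the round, replace $r$ by $q$ and $B$ by $7\kappa B$. Stop when $m^3\|r\|_1\le R$, move $r$ onto the original arcs, and delete the auxiliary arcs. Until then $\lambda$ and $1/\lambda$ are polynomially bounded.

By (13), there are $O(\sqrt{\log m/\log7\kappa})$ rounds. The final mass is therefore at most $R\exp O(\sqrt{\log m\,\log7\kappa})=Rm^{o(1)}$. ∎

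## The Network Algorithm

Set $L=\log m$ and

$$h=\big\lceil\sqrt{L/\log3K}\,\big\rceil,\quad \beta=\lceil m^{1/h}\rceil,\quad K'=(3K)^{h+1},\quad \eta=\frac1{K'\kappa^2L^2},\quad \zeta=\frac\omega{L^5}.$$

All of $\beta$, $K'$, $1/\eta$ and $1/\zeta$ are $m^{o(1)}$.

*Imbalances.* Consider the components formed by the fixed arcs. For each component not containing the root, select one ground arc entering it. Put on that arc the net inflow of $c$ into the component, and call the resulting vector $b$. Then $c-b\in\mathcal D_J$. Since $v^*$ has no net inflow,

$$\|b\|_1\le2m^3\Delta. \tag{14}$$

An inspection changes $O(1)$ entries of $c$ and $b$. We keep the components in a union–find structure, and we keep the deadlines and the numbers $|b_j|$ sorted.

*Phases and epochs.* A *phase* takes $t$ from some $t_0>0$ to $2t_0$. It is divided into $O(L)$ *epochs* at the points $t_0(1+2^{-i})$, $1\le i\le\lceil3\log_2m\rceil$. During the phase, an entry of $b$ is *active* if $|b_j|\ge m^{-10}/t_0$. The inactive part of $b$ has norm at most $\iota=m^{-6}/t_0$.

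*Levels.* The cooling direction is $v^1$, the last of a sequence $v^{h+2},v^{h+1},\dots,v^1$ in $\mathcal D_J$. Each level $i\le h+1$ has its own routines for Lemma 4, whose lengths are brought up to date before use. To *build* level $i$, we first choose a set $S$.

- For $i=h+1$, reset $v^{h+2}=c-b$ and $M_{h+2}=\iota$, and let $S$ be the set of active entries.
- For $i\le h$, let $S$ be the set of live arcs inspected since level $i+1$ was built.

Let $d$ be the restriction of $c-v^{i+1}$ to $S$, let $y^i$ be its packet from Lemma 4, and put

$$v^i=v^{i+1}+d-y^i,\qquad M_i=M_{i+1}+\operatorname{mass}(y^i). \tag{15}$$

All lower levels count as built at the same moment, with empty $S$ and zero packets.

A *tick* is an inspection or a cooling step. The *life* of level $i\le h$ is $\beta^{i-1}$. The life of level $h+1$ is $1+|S|\le m$. A level is *due* when at least as many ticks as its life have occurred since it was built. Level $h+1$ is also due at the start of each epoch.

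*Ledgers.* Each level has a ledger with threshold $\omega/L$. When a nonzero packet is built, it is entered there at once, scaled to have mass $\zeta$ times the life of its level. This charges its future displacement in advance. One further routine holds the gradients $\xi$. Its ledger, also with threshold $\omega/L$, records the descent steps.

The algorithm repeatedly performs the first applicable action in this list.

1. If a live arc has been reported or has reached its deadline, inspect it.
2. If the routine with gradients $\xi$ offers a walk of ratio at most $-\eta$, take a descent step of mass $\zeta$ along it.
3. If no phase is in progress, let $t'$ be the smaller of $m^{-10}/\|b\|_\infty$ and the earliest live deadline. If $t'=\infty$, solve (6) and stop. If $t<t'<\infty$, cool to $t'$ with $v=c-b$ and $M=\|b\|$. Then begin a phase.
4. If some level is due, build the highest such level.
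5. Cool with $v=v^1$ and $M=M_1$ for a time $\zeta/M$, stopping early at a deadline or at the end of the epoch.

As in [1], no step involves a line search.

**Proof of Theorem 1:**

Consider any initial part of the run that has at most $m^2$ ticks and no incorrect fixing. It has at most $m^2+1$ phases. When action 2 does not apply, Theorem 3 and (11) give (5). Thus actions 3–5 occur only in settled states.

*The cooling direction.* By (15), $c-v^i$ equals $y^i$ plus the part of $c-v^{i+1}$ outside $S$. That part has norm at most $M_{i+1}$. For $i=h+1$ this holds because it is the inactive part of $b$. For $i\le h$ it holds by induction, because its slopes and lengths are unchanged since level $i+1$ was built. Hence $\|c-v^i\|\le M_i$ when level $i$ is built. Level 1 is due after every tick, so action 5 is a legitimate cooling step.

Let $\bar\Delta$ be the largest value of $\Delta$ at a build in the current epoch. Since $v^*-v^{i+1}\in\mathcal D_J$, the minimum in (12) is at most $\bar\Delta+M_{i+1}$. We also have

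$$\|d\|\le2m^6(\bar\Delta+M_{i+1}).$$

For $i=h+1$ this follows from (14). For $i\le h$, note that $\|v^*-v^{i+1}\|$ was at most $\bar\Delta+M_{i+1}$ when level $i+1$ was built, and no length has since grown by a factor above $m^6$.

By (12), $\operatorname{mass}(y^i)\le2K(\bar\Delta+M_{i+1})$. Therefore

$$M_1\le K'(\bar\Delta+\iota). \tag{16}$$

*Rule* (3). Deadlines are respected by construction. During action 5, $c_j-v_j^1$ is the sum of the entries $y_j^i$ of those current packets built after the last inspection of $j$, plus possibly an inactive entry of $b$. Older packets do not contribute, because that inspection put $j$ into a set $S$.

A packet is used for at most as many cooling steps as its life, and each step lasts at most $\zeta/\operatorname{mass}(y^i)$. Its displacement is therefore covered by the advance charge. Inactive entries, together with action 3, contribute at most $2m^{-6}$ per phase. Every displacement is thus at most

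$$2(h+2)\omega/L+\zeta+O(m^{-4})\le10\omega .$$

*The total movement.* Every epoch except the first in its phase has the form $[t_0+\tau,t_0+2\tau]$. Apply Lemma 3 from the start of the phase to each build in such an epoch. This gives

$$\tau\bar\Delta\lesssim\kappa(\delta Q+\eta\,\delta W),$$

where the increments may be taken over the whole phase, since $Q$ and $W$ are nondecreasing.

For a first epoch, apply Lemma 3 from the start of the run. Its length is at most $t_0/m^3$, so its length times $\bar\Delta$ is $O(\kappa(Q+\eta W)/m^3)$.

Now integrate (16), sum over the epochs, and include action 3. Using $Q\le H_0+3\kappa\eta W$, we obtain

$$W\lesssim K'\kappa L\,(Q+\eta W)+1\lesssim K'\kappa L\,H_0+W/L+1 .$$

Thus $W\lesssim K'\kappa L\,H_0+1$, and so $\kappa\eta W=O(m)$. By Lemma 2(a),

$$H,\ Q,\ \Gamma=O(mL),\qquad W,\ Z\le m^{1+o(1)}. \tag{17}$$

By Lemma 2(b), the next fixing is also correct.

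*The number of ticks.* Let $N$ be $m$ plus the number of inspections. In every settled state, (14), (17) and Lemma 3 give $t\|b\|_\infty\le m^5$. An entry of $b$ can therefore be active with an unchanged value, in a settled state, in only $O(L)$ phases.

The entries of $b$ receive $O(N)$ values in all, and each phase begins with an active entry or with a deadline. So there are $O(LN)$ phases and $O(L^2N)$ epochs. The lives of the top-level builds at the starts of epochs likewise sum to $O(L^2N)$.

A cooling step adds $\zeta$ to $W$, reaches a deadline, ends an epoch, or begins a phase. The number $N'$ of ticks therefore satisfies

$$N'\le W/\zeta+O(L^2N). \tag{18}$$

For each $i\le h$, the lives of the builds in which $i$ is the highest level due sum to at most $N'$. The top-level builds inside epochs contribute $O(N')$, since a tick changes only $O(1)$ entries of $b$. Hence the total mass entered in the tallies is

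$$Z+\zeta\,O(LN'+L^2N)=Z+O(LW)+O(\zeta L^3N).$$

Each report consumes a tally of at least $\omega/L$, and Lemma 1 bounds the number of deadlines reached. Thus

$$N\lesssim m+\frac\Gamma{\omega^2}+\frac L\omega\,(Z+LW)+\frac NL .$$

By (17) and (18), $N$ and $N'$ are at most $m^{1+o(1)}$. The limit of $m^2$ ticks is therefore never reached. There are $Z/\zeta\le m^{1+o(1)}$ descent steps, and a build occurs only after a tick or at the start of an epoch. So the algorithm stops, and its answer is optimal by Lemma 2(c).

*The number of operations.* When level $i\le h$ is the highest level due, $|S|\le\beta^i$. This happens at most $N'/\beta^{i-1}$ times. By Lemma 4 and the bounds on the top level above, all builds together cost $m^{1+o(1)}$ operations.

The vectors $w$ and $v^i$ are never written out. The explicit vectors $v^{h+2}$ and $d$ change in $m^{1+o(1)}$ coordinates altogether, and we update their time integrals only at those changes. Each level stores its current packet in one ledger. When the packet is retired, it is subtracted from that ledger and added to another, multiplied by the length of time it was used. A coordinate of $w$ or $v^i$ can then be read in $m^{o(1)}$ operations, which suffices for inspections and builds.

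Finally, the intervals in (6) are found by bisection. System (6) is then a shortest path problem with integer lengths of $O(\log m)$ bits, possibly negative, which is solved deterministically in $m^{1+o(1)}$ operations by [8]. Multiplying by the $O(\log U)$ scaling stages completes the proof. ∎

## Application to Cuts and to Continuous Problems

**COROLLARY 1**

*In a directed network with $m$ arcs and arbitrary nonnegative real capacities, a minimum cut between a source and a sink, and hence the maximum flow value, can be found deterministically in $m^{1+o(1)}$ operations of the kind counted in Theorem 1.*

**Proof:**

Use arcs from the source to restrict all potentials to $\{0,1\}$, with the source at 0 and the sink at 1. Give an arc of capacity $u_j$ the cost $u_j\max\{0,x_j\}$ on $[-1,1]$. Apply Theorem 1 with $U=2$. ∎

**COROLLARY 2**

*Consider a tension problem without integrality. Let each $f_j$ be continuous and convex on a compact interval of length at most $U$, with values available at real points. Given a feasible solution and $\delta>0$, one can find a feasible solution within $\delta$ of an optimal solution in every coordinate, in $m^{1+o(1)}\log(2+U/\delta)$ operations.*

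**Proof:**

Apply Theorem 1 to the grid of spacing $\delta/m$ through the given solution. The proof of (1) applies equally when $x'$ is a continuous optimum. ∎

The accuracy in Corollary 2 concerns the solution itself, and it needs no smoothness or strong convexity. It covers, for example, isotonic regression on any acyclic graph with continuous convex losses on a bounded range.

By planar duality, Theorem 1 and Corollary 2 also hold for convex cost flows in planar networks. For flows in general networks we have proved only the evaluation bound of Theorem 2. The operation count uses the vector $b$, which represents $c$ modulo $\mathcal D_J$ by a vector with few active entries, and we have not constructed its counterpart when $\mathcal D$ is a space of tensions.

## References

1. R.T. Rockafellar, "Automatic step sizes for the fortified descent algorithms in monotropic programming", in Mathematical Programming (R.W. Cottle, M.L. Kelmanson and B. Korte, editors), North-Holland, 1984.
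2. R.T. Rockafellar, Network Flows and Monotropic Optimization, Wiley, 1984.
3. D.S. Hochbaum and J.G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization", J. ACM 37 (1990), 843–862.
4. R.K. Ahuja, D.S. Hochbaum and J.B. Orlin, "Solving the convex cost integer dual network flow problem", Management Sci. 49 (2003), 950–964.
5. J.B. Orlin, "Max flows in O(nm) time, or better", STOC 2013.
6. D. Dadush, J.B. Orlin, A. Sidford and L.A. Végh, "From incremental transitive cover to strongly polynomial maximum flow", SODA 2026.
7. L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time", FOCS 2022; arXiv:2203.00671.
8. J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow", FOCS 2023.
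9. "Maximum flow and minimum-cost flow in near-linear time", arXiv:2612.21496, 2026.
10. S. Dong, H. Jiang, Y.T. Lee, S. Padmanabh and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity", NeurIPS 2022.
11. S. Bubeck and R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier", COLT 2015.
12. L. Chen, R. Kyng, Y.P. Liu, S. Meierhans and M. Probst Gutenberg, "Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow", STOC 2024; arXiv:2311.18295.
13. É. Tardos, "A strongly polynomial minimum cost circulation algorithm", Combinatorica 5 (1985), 247–255.
14. H. Jiang, "Minimizing convex functions with integral minimizers", SODA 2021.
15. L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms", Random Structures Algorithms 30 (2007), 307–358.
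16. D.D. Sleator and R.E. Tarjan, "A data structure for dynamic trees", J. Comput. System Sci. 26 (1983), 362–391.
17. J. Sherman, "Generalized preconditioning and network flow problems", arXiv:1606.07425, 2016.
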